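# Sharp guarantees for simple insurance contracts under robust distortion risk measures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Risk management; Optimal insurance; Distortion risk measure; $L^p$ distance; Approximation guarantee

**Abstract.** A policyholder minimizes a distortion risk measure in the worst case over an $L^p$ ball of loss distributions. Insurance is priced by the expected-value principle under the center of the ball. We ask how much she can lose by choosing only among deductibles, or among contracts with $n$ tiers. The loss is measured as a share of the amount by which her worst-case risk exceeds the optimal risk without ambiguity. For each positive safety loading, we take the supremum of this share over all bounded losses, continuous concave distortions and radii. For deductibles and $1<p<\infty$ it equals $p^{-1}\exp(q^{-1}-q^{p-1})$, where $q=p/(p-1)$. For $n$ tiers and $p=1$ it equals $1/m(n)$, where $m(n)$ is the expected number of standard uniform summands needed to exceed $n$. For $1<p<\infty$ it is asymptotic to $1/(6(p-1)n^2)$, and for $p=2$ it is at most $1/(6n^2+1)$.

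## 1. Introduction

Insurance policies usually have few parameters. A common policy has a deductible, and a common health plan adds one coinsurance rate and an out-of-pocket maximum. When the loss distribution is known, theory supports this simplicity. Under expected-value pricing, a deductible is optimal for a risk-averse expected-utility maximizer (Arrow, 1974) and for a decision maker (DM) with a concave distortion function (see Assa, 2015).

Under ambiguity the optimal contract can take other shapes (Gollier, 2014). The literature on robust insurance has two streams. The first fixes a simple contract form and evaluates or optimizes it in the worst case (Liu & Mao, 2022; Cai et al., 2024). The second optimizes over all incentive-compatible indemnity functions, using $L^p$, Wasserstein or Bregman–Wasserstein balls (Boonen & Jiang, 2024, 2025; Jiang et al., 2026). We are not aware of a sharp bound on the difference between the values of the two problems.

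The work closest to ours is Boonen and Jiang (2024), whose model we adopt. They derive the worst-case distribution over $L^2$ and $L^1$ balls. Under that distribution the net price of coverage vanishes on a whole interval, so many stop-loss contracts are best responses to it. However, a best response need not solve the minimax problem. It can be arbitrarily bad, and even the best stop-loss contract can be suboptimal (Section 4). This raises the question studied here: *how far from optimal can the best simple contract be?*

We answer with constants that do not depend on the benchmark distribution, the concave distortion or the radius. Under the $L^2$ distance, the best deductible has at most $1/(1-\frac12e^{-3/2})\approx1.1256$ times the optimal worst-case risk. Under the $L^1$ distance the factor is $e/(e-1)$. Neither factor can be lowered. With $n$ tiers we find the exact constant for every $n$ when $p=1$, and the exact asymptotic constant when $p>1$. The gap has order $1/n$ in the first case and $1/n^2$ in the second.

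Guarantees for simple contracts are known in other settings, including procurement (Rogerson, 2003), priority service (Wilson, 1989) and price discrimination (Jin & Li, 2026). Our proofs borrow randomized threshold rounding (see Williamson & Shmoys, 2011) and dithered, companded quantization (see Gray & Neuhoff, 1998). For $p=n=1$, the auxiliary problem that we reach is essentially the regret problem of Bergemann and Schlag (2008), where the constant $1/e$ already appears.

Section 2 states the problem. Section 3 gives a general rounding theorem and treats $p>1$. Section 4 contains examples, Section 5 treats $p=1$, and Section 6 reports numerical values. Section 7 concludes. The proofs are in the appendix.

## 2. Preliminaries and problem formulation

### 2.1. Distortion risk measure

The loss $X$ takes values in $[0,M]$, with $M<\infty$. We identify a distribution $P$ with its survival function $S^P$, a decreasing right-continuous map from $[0,M)$ to $[0,1]$. Monotonicity is meant in the weak sense. For a bounded $Z\ge0$, let

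$$\rho_g^P(Z)=\int_0^\infty g(P(Z>z))\,dz .$$

Throughout, $g$ is continuous, increasing and concave, with $g(0)=0$ and $g(1)=1$.

### 2.2. Problem formulation

Fix a loading $\theta>0$, and put $\lambda=1+\theta$. Let $\mathbb Q$ be the benchmark distribution, and write $S=S^{\mathbb Q}$. An indemnity function has the form $I(x)=\int_0^x(1-\psi(t))\,dt$, where the *marginal retention* $\psi$ is measurable with values in $[0,1]$. Its premium is $\pi(I)=\lambda\mathbb E^{\mathbb Q}[I(X)]$. We identify $I$ with $\psi$. As usual (Assa, 2015),

$$J(\psi,P):=\rho_g^P\big(X-I(X)+\pi(I)\big)=\int_0^M\big[\psi\, g(S^P)+(1-\psi)\lambda S\big]\,dx. \tag{2.1}$$

For $1\le p<\infty$ and a radius $\epsilon>0$, the worst-case risk is

$$V(\psi)=\sup\{J(\psi,P):\ \|S^P-S\|_p\le\epsilon\}.$$

The class $\mathcal I_n$ of *contracts with $n$ tiers* consists of

$$I(x)=\sum_{j=1}^n w_j(x-d_j)_+,\qquad w_j\ge0,\quad \sum_{j=1}^n w_j=1,\quad d_j\in[0,M].$$

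Equivalently, $\psi=\sum_jw_j\mathbb 1_{[0,d_j)}$. Thus $\mathcal I_1$ is the class of stop-loss contracts. A member of $\mathcal I_2$ has a deductible, a coinsurance rate and an out-of-pocket maximum. Define

$$V_*=\inf_\psi V(\psi),\qquad V_n=\inf_{\psi\in\mathcal I_n}V(\psi),\qquad V_{\mathbb Q}=\int_0^M g(S)\wedge\lambda S\,dx,\qquad V_F=\lambda\int_0^MS\,dx .$$

Here $V_{\mathbb Q}$ is the optimal risk without ambiguity, and $V_F$ is the risk under full insurance. Since $g(s)\ge s$,

$$V_{\mathbb Q}\le V_*\le V_n\le V_F\le\lambda V_{\mathbb Q}. \tag{2.2}$$

**Problem 1.** With the convention $0/0=0$, determine

$$\gamma_{p,n}=\sup_{M,\,\mathbb Q,\,g,\,\epsilon}\ \frac{V_n-V_*}{V_n-V_{\mathbb Q}} .$$

The denominator is the cost of ambiguity for a DM who is confined to $\mathcal I_n$. The numerator is the part of this cost that unrestricted contracting would remove. By (2.2), a bound on $\gamma_{p,n}$ also controls the total risk:

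$$\frac{V_n-V_*}{V_n}\le\frac{\theta}{1+\theta}\,\gamma_{p,n}. \tag{2.3}$$

All values and bounds obtained below for $\gamma_{p,n}$ hold for every fixed $\theta>0$.

## 3. The optimality gap of simple contracts

### 3.1. Reduction to a rounding problem

For $p>1$, let $q=p/(p-1)$ and $h_p(w)=w^q/q-w+1/p$ for $w\ge0$. This function is convex, with minimum $h_p(1)=0$. For $p=1$, let $h_1(w)=1-w$ on $[0,1]$. The loss from rounding $r>0$ to $y$ is defined as

$$\ell(y,r)=r\,h_p(y/r).$$

**Definition 3.1.** An *$n$-level rounding* on $(0,N]$ is a jointly measurable random function $Y:(0,N]\to[0,\infty)$. Each realization is increasing, takes at most $n$ positive values, and has $Y(N)>0$. When $p=1$ we also require $Y(r)\le r$.

**Theorem 3.1.** *Let $1\le p<\infty$ and $K,L>0$. Suppose that an $n$-level rounding satisfies*

$$\mathbb E\,\ell(Y(r),r)\le K\quad\text{for all }r\in(0,N],\qquad \mathbb E\,Y(N)\ge L .$$

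*Then $\gamma_{p,n}\le K/(K+L)$.*

The hypothesis involves none of the primitives of the insurance problem. In the proof, the worst-case distribution assigns a score $r\in[0,1]$ to each layer of the loss. Rounding these scores produces a contract in $\mathcal I_n$. The randomness is only a proof device, and the DM buys a deterministic contract.

The next result supplies lower bounds. It shows that the slack in Hölder's inequality can be realized by a risk-neutral DM.

**Proposition 3.1.** *Let $p>1$. Let $u:[0,M)\to(0,1]$ be decreasing and right-continuous, with $u=1$ on $[0,a)$ for some $0<a\le M$. Put*

$$\Delta=\inf\Big\{\|u\|_p\|\psi\|_q-\int_0^M\psi u\,dx:\ \psi\in\mathcal I_n,\ \psi=1\text{ on }[0,a)\Big\}.$$

*For every $\theta>0$ there is a model with $g(s)=s$ in which $V_n=V_F=\lambda V_{\mathbb Q}$ and*

$$\frac{V_n-V_*}{V_n-V_{\mathbb Q}}\ge\frac{\Delta}{\Delta+\|u\|_1}.$$

### 3.2. The stop-loss contract

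**Theorem 3.2.** *For $1<p<\infty$,*

$$\gamma_{p,1}=\frac1p\exp\Big(\frac1q-q^{p-1}\Big).$$

*For every $\theta>0$, some model attains this supremum and gives equality in (2.3) with $n=1$.*

In particular, $\gamma_{2,1}=\frac12e^{-3/2}$. When $\theta$ is also allowed to vary, the supremum of $V_1/V_*$ is exactly $1/(1-\gamma_{p,1})$.

### 3.3. Contracts with several tiers

**Theorem 3.3.**

*(i) For every $n\ge1$, $\gamma_{2,n}\le 1/(6n^2+1)$.*

*(ii) For $1<p<\infty$, $\displaystyle\lim_{n\to\infty}n^2\gamma_{p,n}=\frac1{6(p-1)}$.*

By (i), the best plan with a deductible, one coinsurance rate and an out-of-pocket maximum satisfies $V_2\le\frac{25}{24}V_*$ under the $L^2$ distance. By (ii), the coefficient $6$ in (i) cannot be increased.

## 4. Some concrete examples

### 4.1. The extremal benchmark

The proof of Theorem 3.2 gives the following model for $p=2$. Let $g(s)=s$, $M=e^3$, $0<\eta\le\theta/(2\lambda)$ and $\epsilon=2\eta$. Take the truncated Pareto-type benchmark

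$$S(x)=\frac\eta\theta\Big(2\cdot\mathbb 1_{[0,1)}(x)+x^{-1/2}\,\mathbb 1_{[1,e^3)}(x)\Big).$$

No deductible improves on full insurance, and $V_1-V_{\mathbb Q}=2e^{3/2}\eta$. The contract $I(x)=(\sqrt x-1)_+^2$ lowers the worst-case risk by $\eta$.

### 4.2. A best response need not be robust

Let $p=2$ and $g(s)=s$, and let $\mathbb Q$ be the standard exponential distribution conditioned on $[0,M]$. The worst-case survival function of Boonen and Jiang (2024) equals $\lambda S$ near $M$. Every deductible $d$ close enough to $M$ is therefore a best response to it.

For $d\ge\epsilon^2$, however, the ball contains $S\vee(\epsilon d^{-1/2}\mathbb 1_{[0,d)})$. The worst-case risk of the deductible $d$ is thus at least $\epsilon\sqrt d$, whereas $V_F\le\lambda$. The ratio is unbounded as $M\to\infty$. Hence the form of the indemnity in their Theorem 4.1 is not sufficient for minimax optimality. Our guarantees concern the *best* contract in $\mathcal I_n$.

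### 4.3. Wasserstein balls of higher order

No such guarantee holds if the $L^p$ ball is replaced by a $p$-Wasserstein ball with $p>1$. Take radius one, $g(s)=s$ and a small $\eta>0$. Let $\mathbb Q$ put mass $\eta$ at $M=1/(\theta\eta)$ and the rest at zero.

Every $I\in\mathcal I_n$ has a concave retention $R(x)=x-I(x)$. Moving the atom at zero to one gives

$$V(I)-V_{\mathbb Q}\ge(1-\eta)R(1)+I(M)/M\ge1-\eta .$$

For $I(x)=x\wedge k$ with $k\le M$, the inequality $(x-k)_+\le x^pk^{1-p}$ gives $V(I)-V_{\mathbb Q}\le\theta\eta k+k^{1-p}$. This tends to zero when $k=\eta^{-1/2}$ and $\eta\downarrow0$. The supremum in Problem 1 is then equal to one for every $n$.

## 5. Under the $L^1$ distance

The $L^1$ distance is the first-order Wasserstein distance. In this case Problem 1 can be solved for every $n$. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let

$$m(t)=\sum_{k\ge0}\mathbb P(U_1+\dots+U_k\le t).$$

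This is the expected number of summands needed to exceed $t\geq 0$. We have $m=0$ on $(-\infty,0)$ and $m(0)=1$. On $[0,\infty)$, the function $m$ is strictly increasing and locally absolutely continuous, and it satisfies the renewal equation

$$m(t)=1+\int_{t-1}^tm(s)\,ds. \tag{5.1}$$

Consequently $m(1)=e$, $m(2)=e^2-e$ and $m(3)=e^3-2e^2+e/2$. The renewal theorem gives $m(n)=2n+\frac23+o(1)$ (Feller, 1971, Chapter XI).

**Theorem 5.1.** *For every $n\ge1$,*

$$\gamma_{1,n}=\frac1{m(n)} .$$

*When $\theta$ is also allowed to vary, the supremum of $V_n/V_*$ under the $L^1$ distance is $m(n)/(m(n)-1)$.*

The lower bound rests on a measure against which a whole one-parameter family of staircases is optimal.

**Lemma 5.1.** *Let $\nu$ be the measure on $[1,m(n)]$ with $\nu([m(t),m(n)])=m(n-t)$ for $0\le t\le n$. Put $\Lambda=\int(r-1)\,\nu(dr)$. If $y$ is measurable, takes at most $n$ positive values and satisfies $0\le y(r)\le r$, then $\int y\,d\nu\le\Lambda$.*

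## 6. Numerical values

The table lists the constants. It also gives the bound (2.3), rounded up, for the loading $\theta=0.1$ used by Boonen and Jiang (2024).

| $n$ | $\gamma_{1,n}$ | Bound (2.3), $p=1$ | $\gamma_{2,n}$ | Bound (2.3), $p=2$ |
|---|---|---|---|---|
| 1 | 0.3679 | 3.35% | 0.1116 | 1.02% |
| 2 | 0.2141 | 1.95% | $\le 1/25$ | 0.37% |
| 3 | 0.1500 | 1.37% | $\le 1/55$ | 0.17% |

## 7. Concluding remarks and future research

Under $L^p$ ambiguity centered at the pricing distribution, deductibles can be suboptimal, but the best one is always within an explicit sharp factor of the optimum. Further tiers close the gap at rate $1/n$ for $p=1$ and at rate $1/n^2$ for $p>1$.

Two questions remain open. We have not found the exact value of $\gamma_{p,n}$ when $p>1$ and $n\ge2$. For $p=1$, we have shown that (2.3) is sharp only in the limit $\theta\to\infty$, although $\gamma_{1,n}$ itself is exact for every $\theta$.

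## Appendix A. Proofs

### Proof of Theorem 3.1

Replacing $Y(r)$ by $Y(Nr)/N$ divides both $K$ and $L$ by $N$, so we take $N=1$. We must prove

$$(K+L)(V_n-V_*)\le K(V_n-V_{\mathbb Q}).$$

Replacing $g$ by $\tilde g$ changes each of the three values by at most $M\|g-\tilde g\|_\infty$. We may therefore assume that $g$ is continuously differentiable and strictly concave on $[0,1]$, with $g'>0$. Indeed, one can mix a Bernstein polynomial of $g$ with a small multiple of $(3s-s^2)/2$.

*Step 1. The worst-case distribution.* This step follows the construction of Boonen and Jiang (2024). Put

$$\bar u(s)=\big(g^{-1}(\lambda s\wedge1)-s\big)_+ .$$

Suppose first that $\|\bar u(S)\|_p\le\epsilon$. Then $S+\bar u(S)$ is a survival function in the ball, and (2.1) gives $V_*\ge\int(\lambda S\wedge1)\,dx$. The stop-loss contract $\psi=\mathbb 1_{\{\lambda S\ge1\}}$ has at most this risk. Hence $V_n=V_*$, and we are done.

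Now suppose that $\|\bar u(S)\|_p>\epsilon$. For $\beta>0$, let $a_\beta(s)$ be the unique maximizer of $g(s+v)-\beta v^p/p$ over $v\in[0,1-s]$. It is continuous in $(\beta,s)$. It tends to $1-s$ as $\beta\downarrow0$ and to zero as $\beta\to\infty$. Moreover, $s+a_\beta(s)$ is increasing in $s$, because it maximizes $g(t)-\beta(t-s)_+^p/p$ over $t\in[0,1]$, and this function has increasing differences in $(t,s)$.

By dominated convergence, we can choose $\beta$ so that $u=a_\beta\wedge\bar u$ satisfies $\|u(S)\|_p=\epsilon$. Then $T=S+u(S)$ is a continuous increasing function of $S$, so it is a survival function in the ball. By (2.1),

$$W:=\int_0^Mg(T)\wedge\lambda S\,dx\le V_* .$$

*Step 2. The score.* Define

$$r(s)=\begin{cases}0,& g(s)\ge\lambda s,\\ 1\wedge\dfrac{\beta\,\bar u(s)^{p-1}}{g'(s+\bar u(s))},& g(s)<\lambda s<1,\\ 1,&\lambda s\ge1 .\end{cases}$$

The three cases correspond to consecutive intervals of $s$. On $[0,1/\lambda]$, the function $\bar u$ is convex, nonnegative and zero at the origin, so it is increasing. Hence $r$ is increasing. The definitions give the following facts, with $u^0=1$ when $p=1$.

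- If $r=0$, then $u=0$ and $g(s+u)\ge\lambda s$.
- If $0<r<1$, then $u=\bar u$, $g(s+u)=\lambda s$ and $r\,g'(s+u)=\beta u^{p-1}$.
- If $r=1$, then $u=a_\beta$ and $g(s+u)\le\lambda s$. The first-order condition gives $(g'(s+u)-\beta u^{p-1})(v-u)\le0$ for all $v\in[0,1-s]$.

By concavity, whenever $r>0$,

$$g(s+v)-g(s+u)\le\frac\beta r\,u^{p-1}(v-u)\qquad\text{for all }v\in[0,1-s]. \tag{A.1}$$

From now on, evaluate $u$ and $r$ at $S(x)$, and let $\mathcal A=\{x:r>0\}$. Taking $v=0$ in (A.1) yields

$$\int_{\mathcal A}\frac{\beta u^p}{r}\,dx\le\int_{\mathcal A}\big[g(T)-g(S)\big]\,dx=W-V_{\mathbb Q}. \tag{A.2}$$

*Step 3. Rounding.* Fix a realization of $Y$. Let $\psi=Y(r)/Y(1)$ on $\mathcal A$ and $\psi=0$ elsewhere. This function is decreasing in $x$ and takes at most $n-1$ values other than $0$ and $1$. It therefore agrees almost everywhere with a member of $\mathcal I_n$. The three facts in Step 2 show that $J(\psi,T)=W$.

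Let $P$ be in the ball, and put $v=(S^P-S)_+$ and $w=Y(r)/r$. Then $\int_{\mathcal A}v^p\,dx\le\epsilon^p=\int_{\mathcal A}u^p\,dx$. By (A.1),

$$Y(1)\big(J(\psi,P)-W\big)\le\beta\int_{\mathcal A}w\,u^{p-1}(v-u)\,dx\le\beta\int_{\mathcal A}u^p\,h_p(w)\,dx .$$

The last step uses Young's inequality $wu^{p-1}v\le w^qu^p/q+v^p/p$ when $p>1$, and $wv\le v$ when $p=1$. Taking the supremum over $P$, we obtain

$$Y(1)(V_n-W)\le\int_{\mathcal A}\frac{\beta u^p}{r}\,\ell(Y(r),r)\,dx .$$

Now take expectations and apply (A.2). This gives $L(V_n-W)\le K(W-V_{\mathbb Q})$, that is,

$$(K+L)(V_n-W)\le K(V_n-V_{\mathbb Q}).$$

Since $W\le V_*$, the proof is complete. □

### Proof of Proposition 3.1

Hölder's inequality gives $\Delta\ge0$. Set

$$f=u+\frac\Delta a\mathbb 1_{[0,a)},\qquad S=\frac\eta\theta f,\qquad \epsilon=\eta\|u\|_p,$$

where $\eta>0$ is so small that $S(0)+\epsilon a^{-1/p}\le1$. With $g(s)=s$, we have $V_F=\lambda V_{\mathbb Q}$ and $V_F-V_{\mathbb Q}=\eta(\Delta+\|u\|_1)$. Also,

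$$J(\psi,P)-V_F=\int_0^M\psi\,(S^P-S)\,dx-\eta\int_0^M\psi f\,dx. \tag{A.3}$$

For $\psi=u^{p-1}$, Hölder's inequality bounds (A.3) by $-\eta\Delta$ throughout the ball. Hence $V_*\le V_F-\eta\Delta$.

It remains to show that $V_n=V_F$. Take a nonzero $\psi\in\mathcal I_n$, and replace it on $[0,a)$ by its average $\alpha>0$ over that interval. This replaces each $\mathbb 1_{[0,d_j)}$ with $d_j<a$ by $(d_j/a)\mathbb 1_{[0,a)}$. The result is therefore $\alpha\tilde\psi$, where $\tilde\psi\in\mathcal I_n$ and $\tilde\psi=1$ on $[0,a)$. Let

$$S^P=S+\epsilon\big(\tilde\psi/\|\tilde\psi\|_q\big)^{q-1}.$$

Since $\|\tilde\psi\|_q^{q-1}\ge a^{1/p}$, this is a survival function. Its distance from $S$ is $\epsilon$. Both $f$ and $S^P-S$ are constant on $[0,a)$, so (A.3) equals

$$\alpha\eta\Big(\|u\|_p\|\tilde\psi\|_q-\int_0^M\tilde\psi u\,dx-\Delta\Big)\ge0 .$$

Thus $V(\psi)\ge V_F$, as required. □

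### Proof of Theorem 3.2

*Upper bound.* Put $A=q^{p-1}$ and $b_0=e^{1/q-A}<1$. Let $\xi$ have an atom of mass $1/(qA)$ at $b_0$ and density $1/(Ab)$ on $(b_0,1)$. The total mass is one. Define

$$Y(r)=A\xi\,\mathbb 1_{\{r\ge\xi\}},\qquad r\in(0,1].$$

We have $\ell(0,r)=r/p$. Since $A^{q-1}=q$, we also have

$$\ell(Ab,r)=\frac rp+Ab\big[(b/r)^{q-1}-1\big].$$

For $r<b_0$, the expected loss is $r/p\le b_0/p$. For $r\ge b_0$, it is

$$\frac rp+\frac{b_0}q\big[(b_0/r)^{q-1}-1\big]+\int_{b_0}^r\big[(b/r)^{q-1}-1\big]\,db=\frac{b_0}p .$$

Finally, $\mathbb E\,Y(1)=b_0/q+1-b_0=1-b_0/p$. Theorem 3.1 gives $\gamma_{p,1}\le b_0/p$.

*Lower bound.* Apply Proposition 3.1 with $a=1$, $u(x)=1\wedge x^{-1/p}$ and $M=\exp(q^p-1)$. Then $\|u\|_p=q$, and

$$\int_0^du\,dx=qd^{1/q}-(q-1)\qquad\text{for }1\le d\le M .$$

Hence $\Delta=q-1$, and

$$\frac{\Delta}{\Delta+\|u\|_1}=\frac{q-1}{qM^{1/q}}=\frac{b_0}p .$$

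In this model $V_1=\lambda V_{\mathbb Q}$, so (2.3) is an equality. □

### Proof of Theorem 3.3

Let $\xi$ be uniform on $(-\frac12,\frac12)$. Write $\langle\sigma\rangle$ for the point of $\xi+\mathbb Z$ in $(\sigma-\frac12,\sigma+\frac12]$. Then $\langle\sigma\rangle-\sigma$ is uniform on an interval of length one centered at zero.

*Part (i).* Here $\ell(y,r)=(y-r)^2/(2r)$. Let $N=n^2+\frac14$, and define the levels

$$z_0=0,\qquad z_j=\big((j+\xi)\vee\tfrac34\big)^2,\quad 1\le j\le n .$$

Let $Y(r)$ be the level nearest to $r$, with ties broken upward. Since $z_{n-1}+z_n\le2N$, we have $Y(N)=z_n$, and so $\mathbb E\,Y(N)\ge n^2$. By Theorem 3.1 with $K=1/6$, it suffices to show that

$$H(r):=\mathbb E(Y(r)-r)^2\le r/3\qquad\text{on }(0,N].$$

For $r\le\frac9{32}$, we have $H(r)\le r^2\le r/3$.

For $\frac9{32}\le r\le\frac54$, the nearest level is $z_0$ or $z_1$. The function $H$ is Lipschitz, and $H'(r)=2(r-\mathbb E\,Y(r))$ almost everywhere. If $r\le\frac98$, then

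$$\mathbb E\,Y(r)=\frac9{64}+\int_{3/4}^{\sqrt{2r}}s^2\,ds=\frac{(2r)^{3/2}}3\ge r-\frac16,$$

by the inequality $2w^3+1\ge3w^2$ with $w=\sqrt{2r}$. If $\frac98\le r\le\frac54$, then $\mathbb E\,Y(r)=\frac98\ge r-\frac16$. Thus $H'\le1/3$, and the bound extends to $r\le\frac54$.

For $\frac54\le r\le N$, write $r=\sigma^2+\frac14$ with $1\le\sigma\le n$. Then $\langle\sigma\rangle=j+\xi$ for some $1\le j\le n$, and $z_j$ is at least as close to $r$ as $\langle\sigma\rangle^2$ is. Therefore

$$H(r)\le\int_{-1/2}^{1/2}\Big(2\sigma t+t^2-\frac14\Big)^2dt=\frac{\sigma^2}3+\frac1{30}\le\frac r3 .$$

*Part (ii), upper bound.* As $t\to1$,

$$h_p(t^2)\sim2(q-1)(t-1)^2. \tag{A.4}$$

Consequently, as $\sigma\to\infty$,

$$\mathbb E\,\ell(\langle\sigma\rangle^2,\sigma^2)=\sigma^2\int_{-1/2}^{1/2}h_p\big((1+t/\sigma)^2\big)\,dt\longrightarrow\frac{q-1}6 .$$

Fix $\eta>0$. Choose an integer $k\ge1$ such that this expectation is at most $K:=(q-1)/6+\eta$ for all $\sigma\ge k$. For large $n$, put $n'=n-\lceil k^2/\eta\rceil$, and define

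$$Y(r)=\begin{cases}\eta\lfloor r/\eta\rfloor,&0<r<k^2,\\ \big(\langle\sqrt r\rangle\vee k\big)^2,&k^2\le r\le n'^2 .\end{cases}$$

This is an $n$-level rounding, and $\mathbb E\,Y(n'^2)\ge n'^2$. On the first range the loss is at most $\eta$, because $h_p(w)\le1-w$ on $[0,1]$. On the second range, taking the maximum with $k$ can only reduce the loss. Theorem 3.1 gives $\gamma_{p,n}\le K/n'^2$. Letting $n\to\infty$ and then $\eta\downarrow0$, we obtain

$$\limsup_n n^2\gamma_{p,n}\le\frac{q-1}6=\frac1{6(p-1)} .$$

*Part (ii), lower bound.* Fix $\eta\in(0,1)$. Let $\sigma(x)=1$ on $[0,\eta]$. Beyond that point, let $\sigma$ solve $\sigma'=-\sigma^{2/(p-1)}$ until it reaches the value $\eta$, at a finite point $M$. Put $u=\sigma^{2/(p-1)}$ and $a=\eta$. The image of $u\,dx$ under $\sigma$ is Lebesgue measure on $(\eta,1)$ plus an atom of mass $\eta$ at one. In particular, $\|u\|_1=1$.

Take $\psi\in\mathcal I_n$ with $\psi=1$ on $[0,a)$, and put $z=\|u\|_p^{p-1}/\|\psi\|_q$. Expanding $\ell$ shows that

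$$D:=\|u\|_p\|\psi\|_q-\int_0^M\psi u\,dx=\frac1z\int_0^M\ell(z\psi,\sigma^2)\,u\,dx .$$

If $z>1+\eta$, the interval $[0,a)$ alone gives

$$D\ge\eta\,\frac{h_p(z)}z\ge\eta\,\frac{h_p(1+\eta)}{1+\eta}.$$

This is a positive constant independent of $n$.

Suppose that $z\le1+\eta$. By (A.4) and the monotonicity of $h_p$ on each side of one, there is $\delta>0$, depending only on $p$ and $\eta$, such that

$$\ell(\zeta^2,\sigma^2)\ge2(q-1)(1-\eta)\big(|\zeta-\sigma|\wedge\delta\big)^2\qquad\text{for all }\zeta\ge0,\ \sigma\in[\eta,1].$$

The function $\sqrt{z\psi}$ takes at most $n+1$ values. The points within distance $t$ of these values have Lebesgue measure at most $2(n+1)t$. Hence, for large $n$,

$$D\ge\frac{2(q-1)(1-\eta)}{1+\eta}\int_0^\delta2t\big(1-\eta-2(n+1)t\big)_+\,dt=\frac{(1-\eta)^4}{1+\eta}\cdot\frac{q-1}{6(n+1)^2}.$$

For large $n$, the last expression is therefore a lower bound for $\Delta$. Proposition 3.1 gives $\gamma_{p,n}\ge\Delta/(1+\Delta)$. Let $n\to\infty$ and then $\eta\downarrow0$. □

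### Proof of Lemma 5.1

For $0\le t_1\le\dots\le t_n\le n$, consider the function that rounds $r$ down to the set $\{0,m(t_1),\dots,m(t_n)\}$. Any admissible $y$ is dominated on $[1,m(n)]$ by a function of this form, since positive values below one can be raised to one. The $\nu$-integral of this function is

$$\Sigma=\sum_{j=1}^nm(t_j)\,m(n-t_j)-\sum_{j=2}^nm(t_{j-1})\,m(n-t_j).$$

Let $\mu$ be the measure on $[0,\infty)$ with $\mu([0,t])=m(t)$. Let $C=\{(a,b):a,b\ge0,\ a+b\le n-1\}$, and put

$$G(s)=(\mu\otimes\mu)\big(C\cap\{a\le s\}\big)=\int_{[0,s]}m(n-1-a)\,\mu(da).$$

The function $G$ is increasing, and it equals $G_\infty:=(\mu\otimes\mu)(C)$ for $s\ge n-1$. For $s,s'\ge0$, integrate the inequality

$$\mathbb 1_{\{a\le s,\,b\le s'\}}\ge\mathbb 1_C(a,b)\big(\mathbb 1_{\{a\le s\}}+\mathbb 1_{\{b\le s'\}}-1\big)$$

against $\mu\otimes\mu$. This gives

$$m(s)\,m(s')\ge G(s)+G(s')-G_\infty,$$

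with equality when $s+s'=n-1$. Apply this to each term in the second sum of $\Sigma$, and use $G(t_n),G(n-t_1)\le G_\infty$. We obtain

$$\Sigma\le\sum_{j=1}^n\Phi(t_j)+(n+1)G_\infty,\qquad \Phi(t):=m(t)\,m(n-t)-G(t)-G(n-t). \tag{A.5}$$

Equality holds whenever $t_j=\xi+j-1$ for some $\xi\in[0,1]$.

The function $\Phi$ is absolutely continuous on $[0,n]$. By (5.1), $m'(t)=m(t)-m(t-1)$ almost everywhere on $(0,\infty)$. Hence, almost everywhere,

$$\Phi'(t)=m'(t)\big[m(n-t)-m(n-1-t)\big]-m'(n-t)\big[m(t)-m(t-1)\big]=0 .$$

So the right side of (A.5) is a constant, and every choice $t_j=\xi+j-1$ maximizes $\Sigma$.

To evaluate the maximum, let $\xi$ be uniform on $(0,1)$, and let $Y$ be the corresponding round-down function. For $r=m(t)$ with $0\le t\le n$, we have $Y(r)=m(t')$, where $t'$ is uniform on $(t-1,t]$. By (5.1),

$$\mathbb E\,Y(r)=r-1\qquad\text{for }1\le r\le m(n). \tag{A.6}$$

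The maximum of $\Sigma$ is therefore $\mathbb E\int Y\,d\nu=\Lambda$. □

### Proof of Theorem 5.1

*Upper bound.* Use the rounding $Y$ from the preceding proof on $(0,m(n)]$, with $Y=0$ on $(0,1)$. Since $\ell(y,r)=r-y$, (A.6) allows $K=1$ and $L=m(n)-1$. Theorem 3.1 gives $\gamma_{1,n}\le1/m(n)$. Then (2.3) gives $V_n/V_*\le m(n)/(m(n)-1)$.

*Lower bound.* Fix $\zeta\in(0,1)$. Move the mass of $\nu$ down to a finite grid that contains $1$ and has mesh at most $\zeta$. This gives masses $f_i>0$ at points $m(n)\ge r_1>\dots>r_k\ge1$, with

$$\sum_if_i=m(n),\qquad\sum_if_ir_i\ge\Lambda+(1-\zeta)\,m(n). \tag{A.7}$$

If a nonnegative vector $(y_i)$ takes at most $n$ positive values, then Lemma 5.1 and scaling give

$$\sum_if_iy_i\le\Lambda\max_i\frac{y_i}{r_i}. \tag{A.8}$$

We now build the model. Choose $\bar s\in[0,1/\lambda)$ such that

$$\kappa:=\frac{1-\lambda\bar s}{1-\bar s}<\frac\lambda{m(n)} .$$

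For a small $\eta>0$, put $s_i=\bar s+(1-\bar s)\eta^i$ for $0\le i\le k$. Let $g$ be continuous and piecewise linear, with $g(0)=0$ and slopes

- $\lambda$ on $[0,\bar s]$;
- $c/r_k$ on $[\bar s,s_k]$;
- $c/r_i$ on $[s_i,s_{i-1}]$, for $1\le i\le k$.

The constant $c$ is fixed by $g(1)=1$. The average slope on $[\bar s,1]$ is $\kappa$, so $\kappa\le c\le m(n)\kappa<\lambda$. Thus $g$ is concave, and

$$0<\lambda s_i-g(s_i)\le\lambda(1-\bar s)\eta^i .$$

Let $E_1,\dots,E_k$ be consecutive half-open intervals starting at zero, with lengths $|E_i|=f_i/(\lambda s_i-g(s_i))$. Let $[0,M)$ be their union. Set $S=s_i$ on $E_i$, and $\epsilon=\Lambda/c$. Then $V_F-V_{\mathbb Q}=m(n)$. Writing $\bar\psi_i$ for the average of $\psi$ on $E_i$, we have

$$J(\psi,P)-V_F=\int_0^M\psi\,\big[g(S^P)-g(S)\big]\,dx-\sum_if_i\bar\psi_i. \tag{A.9}$$

First take $\psi=r_i/m(n)$ on $E_i$. Above $s_i$, the slope of $g$ is at most $c/r_i$. The integral in (A.9) is therefore at most $c\epsilon/m(n)=\Lambda/m(n)$ throughout the ball. By (A.7),

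$$V_*\le V_F-(1-\zeta).$$

Next take any $\psi\in\mathcal I_n$. Put $e_i=\epsilon/(s_{i-1}-s_i)$. Then

$$\tau:=\max_i\frac{e_i}{|E_i|}\le\frac{\Lambda\lambda\eta}{\kappa(1-\eta)\min_if_i},$$

so $\tau\to0$ as $\eta\downarrow0$, and we may assume $\tau<1$. Define $P_i$ by raising $S$ from $s_i$ to $s_{i-1}$ on the initial part of $E_i$ of length $e_i$. This gives a survival function at distance $\epsilon$ from $S$.

Let $\psi_i$ be the value of $\psi$ at the right endpoint of that part. Since $\psi$ is decreasing, $\bar\psi_i\le\psi_i+\tau$, and the integral in (A.9) under $P_i$ is at least $\Lambda\psi_i/r_i$. Maximizing over $i$ and applying (A.8), we find

$$V(\psi)-V_F\ge\Lambda\max_i\frac{\psi_i}{r_i}-\sum_if_i\psi_i-\tau\,m(n)\ge-\tau\,m(n).$$

Therefore

$$V_n-V_*\ge1-\zeta-\tau\,m(n),\qquad V_n-V_{\mathbb Q}\le m(n).$$

Letting $\eta\downarrow0$ and then $\zeta\downarrow0$ proves $\gamma_{1,n}\ge1/m(n)$.

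Finally, if $\lambda>m(n)$, we may take $\bar s=0$. Then $g(s)\le m(n)s$, so $V_{\mathbb Q}\le m(n)V_F/\lambda$ and

$$V_n\le V_F\le\frac{m(n)}{1-m(n)/\lambda}.$$

For large $\lambda$, the ratio $(V_n-V_*)/V_n$ thus comes arbitrarily close to $1/m(n)$. This proves the last assertion. □
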